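# Untraceable collaborative screening in the federated paradigm: minimax rates for two Gaussian slices

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated sliced inverse regression copes with high-dimensional covariates by letting each client upload a set of candidate indices for a vote. Such a set can reveal who is in the client's data. We ask how weak a signal can be screened in one round if every upload must resist tracing by an adversary who already knows $m$ of the client's $n$ records. Leakage is measured by mutual information. For two balanced Gaussian slices with $p$ covariates and $K$ clients, we determine the minimax signal strength up to constant factors, assuming $n\lesssim p\le e^{\sqrt n}$, $K\gtrsim\log p$ and a small active set. The result covers every $m$ when the covariates are independent within slices, and every $m\ge\log p$ when their covariance is unknown and row-sparse. The rate passes through a hierarchy of regimes, attained by votes whose low-degree Fourier coefficients vanish. The matching lower bound holds for uploads of any form.

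## 1 Introduction

When sensitive records are spread over many sites, a joint analysis has to work from summaries. A basic threat to such summaries is the tracing attack, which decides whether a given individual contributed to them (Homer et al., 2008; Dwork et al., 2015).

This threat led He, Zhang and Chen (2023) to a private, federated version of sliced inverse regression (SIR; Li, 1991). In high dimensions their method begins with the Collaborative Conditional Mean Difference (CCMD) filter. Each client uploads the indices whose slice means exceed a threshold in absolute value, and the server takes a majority vote. The remark following their Algorithm 3 regards this step as free of leakage, because no mean values are sent. Selected indices can be traced, however, as Bafna and Ullman (2017) showed for top-$k$ selection. The next example shows that much depends on how the vote is cast.

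**Example 1 (Two ways to vote).** Let $Y=\pm1$ with equal probability, let $X\mid Y\sim N(Y\mu,I_p)$, and put $W=YX$. A two-slice form of the CCMD vote is $V_j=1(|\overline W_j|>t)$, where $\overline W$ is the client's sample mean. Take $\mu=0$. The pairs $(W_{1j},V_j)$, $j\le p$, are i.i.d., and the two entries of each pair are dependent. For fixed $n$ and $t$, a likelihood ratio test therefore tells the first record from an outsider with vanishing error as $p\to\infty$.

Now split the records into two blocks of odd size, and let $V_j$ be the product of the two majority signs of the $j$th column. When $\mu=0$, the entire vote vector is independent of any one record, however large $p$ is. Yet $E(V_j)>0$ whenever $\mu_j\neq0$, so the server can still screen.

The second vote has a weaker signal, and its exact protection fails once the adversary knows one other record. This raises our question.

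> What is the weakest signal that collaborative screening can detect, if no upload may be traced by an adversary who knows $m$ of the client's records?

We answer it in the two-slice Gaussian model, where SIR is linear discriminant analysis, under the conditions listed in Section 4.

First, we introduce votes of order $\ell$, which have no Fourier coefficient of degree below $\ell$. Raising the order by one multiplies the leakage bound for the inactive covariates by about $(m+1)/n$, and costs one power of the local signal. A thinning step preserves this gain under unknown row-sparse correlation when $m\ge\log p$. That a parity hides each of its inputs is classical. It underlies correlation-immune functions (Xiao and Massey, 1988), bounded indistinguishability (Bogdanov et al., 2016) and perfect sample privacy (Rassouli, Rosas and Gündüz, 2019). The last is the closest earlier work. It maximizes the information disclosed about a latent variable under a known joint law, subject to exact independence from each single record. We allow positive leakage and partial knowledge of the data, and obtain high-dimensional minimax rates.

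Second, we prove that no one-shot protocol does better, up to constants, than the best of these votes and a simple rare-vote mechanism. The main tool bounds how much an arbitrary upload can say about each degree of the likelihood ratio (Proposition 1).

Third, the resulting rate shows how much of the cost of privacy is due to the adversary's knowledge. Sparse problems with an untrusted server are known to pay for the ambient dimension under differential privacy (Duchi and Rogers, 2019; Butucea, Dubois and Saumard, 2020; Zhang, Nakada and Zhang, 2024); see Gu and Cai (2026) for support recovery with a trusted curator. Our rate shows the same effect at $m=n-1$. Once $p\ge(Kn)^2$, the squared signal must be of order $(\log p)/n$, which a single client could detect alone. For independent covariates, fixed $m$ and $p\ge (Kn)^2n^m$, the threshold is instead
$$\frac1n\Big(\frac{\log p}{K}\Big)^{1/(m+2)} .$$
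Collaboration helps again, and each known record raises the order of the root by one.

We write $[n]=\{1,\dots,n\}$, and $x_A$ for the restriction of $x$ to $A$. Entropy $\mathsf H$, mutual information $I$ and divergence $\mathrm{KL}$ use natural logarithms. The $\ell$th elementary symmetric polynomial is $e_\ell$, and $\operatorname{avg}_A$ averages over subsets $A\subseteq[n]$ of a stated size. Expectation over i.i.d. signs with mean $b$ is $E_b$. Positive constants $c,C$ may change between lines. They, and the constants in $\asymp$, depend only on the row sparsity $r$ defined below unless stated otherwise.

## 2 Problem Formulation

### 2.1 Preliminaries

A client holds i.i.d. records $D_1,\dots,D_n$ and uploads a randomized function $Z$ of them.

**Definition 1 (Untraceability).** The upload is *$(m,\epsilon)$-untraceable* over a model $\mathcal P$ if
$$I(D_i;Z\mid D_A)\le\epsilon^2$$
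for every $P\in\mathcal P$, every $A\subset[n]$ with $|A|\le m$, and every $i\notin A$.

Consider an adversary who knows $P$, $D_A$ and $Z$, and who holds a target record. The information above is the divergence between the adversary's views when the target is $D_i$ and when it is an independent draw. By Pinsker's inequality, the true positive rate of any attack exceeds its false positive rate by at most $\epsilon/\sqrt2$.

The case $m=0$ is the usual tracing adversary. The case $m=n-1$ is the mutual-information privacy of Cuff and Yu (2016), restricted to $\mathcal P$. It is implied by $\epsilon$-differential privacy, and is also met by the standard $(\epsilon,\delta)$ Gaussian mechanism with $\delta\le1/2$. Privacy that draws on the adversary's uncertainty about other records was formalized by Bassily et al. (2013), among others.

**Property 1 (Monotonicity).** *If the law of $Z$ given the records does not depend on their order, then $\iota_t(Z)=I(D_t;Z\mid D_{[t-1]})$ is nondecreasing in $t$.*

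Indeed, independence and exchangeability give $\iota_{t+1}=I(D_{t+1};Z,D_{[t]})\ge I(D_{t+1};Z,D_{[t-1]})=\iota_t$. For such uploads, Definition 1 reduces to $\iota_{m+1}(Z)\le\epsilon^2$.

### 2.2 Screening in a federated paradigm

Each of $K$ clients holds $n$ independent copies of $(X,Y)$, where
$$\Pr(Y=\pm1)=\tfrac12,\qquad X\mid Y\sim N_p(Y\mu,\Sigma).$$
Both $\mu$ and the positive definite matrix $\Sigma$ are unknown. The target of the CCMD filter is the active set $\mathcal T=\{j:\mu_j\ne0\}$.

Let $\mathcal P(s,r)$ contain the laws with $|\mathcal T|\le s$ and at most $r$ nonzero entries in each row of $\Sigma$. Thus $r=1$ means independence within slices. Let $\mathcal P(s,r,\omega)$ be the subclass with $|\mu_j|\ge\omega\Sigma_{jj}^{1/2}$ for all $j\in\mathcal T$.

In a *one-shot protocol*, the clients upload simultaneously and the server returns $\widehat{\mathcal T}$. Clients may use different mechanisms and a public random seed, which then counts as part of each upload. The protocol is $(m,\epsilon)$-untraceable if every upload is so over $\mathcal P(s,r)$. The *minimax signal strength* $\omega_*$ is the infimum of those $\omega$ for which some such protocol has $\Pr(\widehat{\mathcal T}=\mathcal T)\ge2/3$ throughout $\mathcal P(s,r,\omega)$.

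Four quantities recur:
$$\rho=\frac{m+1}{n},\qquad \kappa=\frac{K}{\log p},\qquad L=\log\frac{p}{n\epsilon^2},\qquad \Gamma=\frac{e^L}{\kappa}=\frac{p\log p}{Kn\epsilon^2}.$$
Our procedures use $W_i=Y_iX_i\sim N(\mu,\Sigma)$, which is independent of $Y_i$, and the signs $\xi_{ij}=\operatorname{sign}(W_{ij})$. The bias $b_j=E(\xi_{ij})$ is zero off $\mathcal T$. On $\mathcal P(s,r,\omega)$ with $\omega\le1$, it satisfies $|b_j|\ge\omega/2$ for $j\in\mathcal T$.

## 3 Screening without traceability

### 3.1 Untraceable votes: a preliminary way

The simplest way to leak little is to vote rarely. Algorithm 1 does this with an exponential mechanism (McSherry and Talwar, 2007) for each coordinate. Amiraz, Krauthgamer and Nadler (2022) use rare votes to save communication.

**Algorithm 1 (Rare votes).** Put $\lambda=\sqrt L/2$, $q_0=e^{-L}/L$ and $q=q_0/\cosh^n(\lambda/\sqrt n)$.

1. Each client computes $z_j=n^{-1/2}\sum_i\xi_{ij}$ and uploads independent votes with $\Pr(V_j=v)\propto q^{|v|}e^{\lambda vz_j}$, $v\in\{-1,0,1\}$.
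2. The server averages over clients and selects $j$ if $|\overline V_j|>\tau$, where $\tau=5\{(q_0/\kappa)^{1/2}+1/\kappa\}$.

This mechanism resists the fully informed adversary, but it gains nothing when $m$ is small.

### 3.2 Untraceable votes: removing the low degrees

Every $h:\{\pm1\}^{n'}\to\mathbb R$ has a Fourier expansion $h(x)=\sum_S\widehat h(S)\prod_{i\in S}x_i$.

**Definition 2 (Vote of order $\ell$).** A function $h:\{\pm1\}^{n'}\to[-1,1]$ has *order $\ell$* if $\widehat h(S)=0$ whenever $|S|<\ell$.

**Lemma 1.** *For $1\le\ell\le n'$ and $0<g\le1/2$, there is an $h$ of order $\ell$ such that $|E_bh|\ge g$ whenever $n'b^2\ge324\,\ell g^{2/\ell}$.*

For $g\le3^{-\ell}$, the function is a product of $\ell$ block majorities, as in Example 1.

Correlation needs separate care, because the product of two correlated votes of high order can have components of low degree. Each client therefore retains only a nearly uncorrelated set of covariates and tosses coins for the rest. Put
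$$n'=\lfloor n/2\rfloor,\quad n_0=\lfloor n/4\rfloor,\quad \tau_0=\Big(\frac{10\log p}{n_0}\Big)^{1/2},\quad \bar\rho=1000r\rho,$$
$$\alpha_\ell=\Big\{1+\frac{2p\bar\rho^{\,\ell}}{(m+1)\epsilon^2}\,1(\ell\le m+1)\Big\}^{-1/2}.$$

**Algorithm 2 (High-order votes).** The input is a function $h$ of order $\ell$ on $n'$ signs. Each client performs Steps 1–3.

1. Shuffle the records uniformly, and reserve the last $n'$ for voting.
2. If $r=1$, set $\mathcal R=[p]$. Otherwise join distinct $j$ and $j'$ by an edge when
$$\Big|\frac1{n_0}\sum_{t=1}^{n_0}\operatorname{sign}\{(W_{2t,j}-W_{2t-1,j})(W_{2t,j'}-W_{2t-1,j'})\}\Big|>\tau_0 .$$
Order $[p]$ at random, and let $\mathcal R$ contain the indices that precede all their neighbours.
3. Draw independent $V_j\in\{\pm1\}$ with mean $\alpha_\ell\,1(j\in\mathcal R)\,h(\xi_{\cdot j})$, where $\xi_{\cdot j}$ lists the signs of the voting records. Upload the index set $\{j:V_j=1\}$.
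4. The server selects $j$ if $|\overline V_j|>2\kappa^{-1/2}$.

## 4 Theoretical analysis

Let $C_0$ be a sufficiently large constant depending only on $r$. Throughout, $0\le m\le n-1$, $0<\epsilon\le1$ and $s\ge1$.

**Condition 1.** $C_0n\le p\le e^{\sqrt n}$ and $K\ge C_0\log p$.

**Condition 2.** $n\epsilon^2\ge C_0s\log p$.

**Condition 3.** Either $r=1$ or $m\ge\log p$.

Condition 1 describes many clients with high-dimensional data. Condition 2 lets the votes on the active covariates fit within the privacy budget. Condition 3 ensures that the correlations too small for a client to detect matter no more than the records the adversary knows.

Define
$$B_\ell=\frac1\kappa+\Gamma\rho^{\ell-1}1(\ell\le m+1),\qquad \Theta_1=\min_{\ell\ge1}\ \ell B_\ell^{1/\ell},\qquad \Theta_2=\frac{\log^2(1+\sqrt{\Gamma L})}{L},$$
and let $\Theta=\min(\Theta_1,\Theta_2)$. In $B_\ell$, the first term is the usual cost of searching $p$ coordinates, and the second is the cost of privacy at order $\ell$. Since $\Gamma\le e^L$, we have
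$$\Theta\le\Theta_2\le\min(\Gamma,L),\qquad L\le\log p. \tag{1}$$

**Theorem 1.** *Under Conditions 1 and 2, Algorithm 1 is $(n-1,\epsilon)$-untraceable. If $C\Theta_2/n\le\omega^2\le1$, it returns $\mathcal T$ with probability at least $1-2/p$ on $\mathcal P(s,r,\omega)$.*

**Theorem 2.** *Assume Conditions 1–3 and $\bar\rho\le e^{-3}$. Then Algorithm 2 is $(m,\epsilon)$-untraceable. For suitable $\ell$ and $h$, it returns $\mathcal T$ with probability at least $1-2/p$ on $\mathcal P(s,r,\omega)$ whenever $C\Theta_1/n\le\omega^2\le1$.*

The converse places no restriction on the form or length of the uploads.

**Theorem 3.** *Assume Conditions 1 and 2, and let $\omega^2\le c\Theta/n$. Every $(m,\epsilon)$-untraceable one-shot protocol has $\Pr(\widehat{\mathcal T}=\mathcal T)\le1/2$ for some law in $\mathcal P(s,r,\omega)$ with $\Sigma=I_p$ and $|\mathcal T|=1$.*

Together these give the main result.

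**Theorem 4.** *Under Conditions 1–3,*
$$\omega_*^2\asymp\frac{\min(\Theta_1,\Theta_2)}{n}.$$

**Corollary 1.** *Assume Conditions 1–3 and $p\ge(Kn)^2$.*

*(i) If $m=n-1$, then $n\omega_*^2\asymp\log p$.*

*(ii) If $r=1$ and $p\ge(Kn)^2n^m$, then $n\omega_*^2\asymp\{(\log p)/K\}^{1/(m+2)}$, with constants depending on $m$.*

*(iii) If $K=\lceil C_0\log p\rceil$, then $n\omega_*^2\asymp\min\{m+1,\ \log p/\log(e/\rho)\}$.*

The hierarchy also appears when the dimension equals the total sample size. The table evaluates Theorem 4, up to logarithmic factors, for $K=n^2$, $p=n^3$ and $r=s=\epsilon=1$. Pooling the raw data would give $n\omega_*^2\approx n^{-2}$.

| Known records $m$ | $0$ | $n^{1/3}$ | $n^{1/2}$ | $n^{2/3}$ | $n-1$ |
|---|---|---|---|---|---|
| Best vote | order 2 | order 4 | order 5 | order 7 | rare |
| $n\omega_*^2$ | $n^{-1}$ | $n^{-1/2}$ | $n^{-2/5}$ | $n^{-2/7}$ | $1$ |

## 5 Discussion

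An uploaded index set can be made untraceable, and Theorem 4 gives the cost in terms of what the adversary knows.

The guarantee is weaker than differential privacy, because it relies on the sampling model. In particular, Algorithm 2 needs the inactive signs to be exactly unbiased. We have analysed the screening upload alone, and not its composition with the later stages of federated SIR. The constants are not optimized. The exact rate for correlated covariates with $m<\log p$ remains open, as do the rates for interactive protocols and for more than two slices.

## Supplementary material

Conditions 1 and 2 make $L$, $\kappa$ and $n/\log p$ as large as needed, and they give $\epsilon^2\ge1/n\ge1/p$. We use these facts without comment.

### A. Proof of Lemma 1

Suppose $g\le3^{-\ell}$. Let $h$ be the product of the majorities of $\ell$ disjoint blocks of a common odd size $t\ge n'/(3\ell)$. Each factor has mean zero under $E_0$, so $h$ has order $\ell$. The function $E_b\mathrm{Maj}_t$ is odd and increasing in $b$, with derivative
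$$t\binom{t-1}{(t-1)/2}2^{1-t}(1-b^2)^{(t-1)/2}\ge\sqrt t/3\qquad(|b|\le t^{-1/2}).$$
Hence $|E_bh|\ge\{\min(1,|b|\sqrt t)/3\}^\ell\ge g$.

Suppose $g>3^{-\ell}$, so that the hypothesis gives $n'b^2\ge36\ell$. We use duality, as in the theory of approximate degree. Let $F(x)=1(|\sum_ix_i|>4\sqrt{\ell n'})$. Hoeffding's inequality gives $E_0F\le2e^{-8\ell}$. Every polynomial $P$ of degree at most $\ell$ on the uniform cube satisfies $\|P\|_2\le e^\ell\|P\|_1$ (O'Donnell, 2014, Theorem 9.22). Therefore
$$|E_0(FP)|\le\sqrt2e^{-3\ell}\|P\|_1\le\|P\|_1/8 .$$
By the Hahn–Banach theorem, some $F'$ with $|F'|\le1/8$ has the same Fourier coefficients as $F$ in degrees below $\ell$. Take $h=8(F-F')/9$. Chebyshev's inequality gives $E_bF\ge3/4$, so $E_bh\ge5/9\ge g$. ∎

### B. Proof of Theorem 1

*Untraceability.* Compare the law of the votes with the law obtained by deleting $\xi_{nj}/\sqrt n$ from each $z_j$. The second law does not involve $D_n$, so the expected divergence between them bounds $\iota_n$.

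Each vote follows an exponential family whose natural parameter moves by $\lambda/\sqrt n\le1$. Along this move its variance is at most $\min\{1,2eq\cosh(\lambda z_j)\}$. For $j\notin\mathcal T$ we have $E\{q\cosh(\lambda z_j)\}=q_0$. Hence
$$\iota_n\le\frac{\lambda^2}{2n}(s+2epq_0)=\frac{sL}{8n}+\frac e4\epsilon^2\le\epsilon^2 .$$

*Concentration.* If $b_j\ge0$, then $\Pr(V_j=-1)\le qE(e^{-\lambda z_j})\le q_0$. By symmetry, $E(V_j^2)\le|EV_j|+2q_0$ in all cases. Bernstein's inequality shows that, with probability at least $1-2p^{-2}$,
$$|\overline V_j-EV_j|\le2\Big(\frac{|EV_j|+2q_0}{\kappa}\Big)^{1/2}+\frac{8}{3\kappa}\le\frac{|EV_j|}2+\tau .$$
Inactive votes have mean zero. It therefore suffices to prove, for $j\in\mathcal T$, that
$$|EV_j|\ge5\tau=25q_0(y+y^2),\qquad y=\sqrt{\Gamma L}. \tag{2}$$

*The mean of an active vote.* The conditional mean $v(z)=2q\sinh(\lambda z)/\{1+2q\cosh(\lambda z)\}$ is odd and increasing. Hence $E_bv$ is odd and increasing in $b$. Write $b=\vartheta/\sqrt n$ and first suppose $0<\vartheta\le\lambda$.

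For $z>0$, the probability of $-z$ is at most $e^{-2\vartheta z}$ times that of $z$. On the interval $\mathcal W=[\lambda/2,3\lambda]$ we have $2q\cosh(\lambda z)\le1$, and so $v(z)\ge qe^{\lambda z}/4$. Pairing $z$ with $-z$ gives
$$E_bv\ge\frac q4(1-e^{-\lambda\vartheta})\,E_b\{e^{\lambda z}1(z\in\mathcal W)\}.$$
Let $t=\tanh(\lambda/\sqrt n)$, so that $3\lambda/4\le t\sqrt n\le\lambda$. Tilting by $e^{\lambda z}$ leaves the signs i.i.d., with mean $(t+b)/(1+tb)\in[t,t+b]$. The tilted $z$ has mean in $[3\lambda/4,2\lambda]$ and variance at most one, so it lies in $\mathcal W$ with probability at least $1/2$. Also $qE_b(e^{\lambda z})=q_0(1+bt)^n\ge q_0e^{\lambda\vartheta/4}$. Consequently
$$E_bv\ge q_0(e^{\lambda\vartheta/4}-1)/8 .$$

Put $\vartheta_0=800\log(1+y)/\lambda=1600\,\Theta_2^{1/2}$. The signal assumption gives $\sqrt n|b_j|\ge14\vartheta_0$. If $\vartheta_0\le\lambda$, then (2) follows from monotonicity and $(1+y)^{200}-1\ge200(y+y^2)$.

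Otherwise $\sqrt n|b_j|\ge7\sqrt L$. Taking $b_j>0$, we have $z_j\ge6\sqrt L$ with probability at least $1-1/L$. On that event $qe^{\lambda z_j}\ge e^L$, because $q\ge e^{-2L}$. Thus $|EV_j|\ge1/2\ge5\tau$. ∎

### C. Proof of Theorem 2

*Step 1: the retained set.* Suppose $r>1$. For two centred jointly Gaussian variables with correlation $x$, the product of their signs has mean $(2/\pi)\arcsin x$. By Hoeffding's inequality, with probability at least $1-p^{-3}$ all averages in Step 2 of the algorithm lie within $\tau_0$ of their means. Call this event $\mathcal G$.

On $\mathcal G$, only correlated covariates are joined, so every vertex has fewer than $r$ neighbours. Hence $\Pr(j\in\mathcal R)\ge1/(2r)$.

Also on $\mathcal G$, all correlations within $\mathcal R$ are at most $\pi\tau_0$ in absolute value. The correlation matrix of $\mathcal R$ then has smallest eigenvalue at least $1-r\pi\tau_0\ge1/2$. The squared multiple correlation of one retained covariate on the others is therefore at most $\gamma=2r\pi^2\tau_0^2$.

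When $r=1$, these conclusions hold surely with $\gamma=0$. In either case Condition 3 gives
$$(2m+1)/n+\gamma\le\bar\rho .$$

*Step 2: leakage from inactive votes.* Fix $a\le2m+1$ and $j\notin\mathcal T$. Let $\mathcal F$ be generated by:

- the shuffle, the non-voting records and $\mathcal R$;
- the records $D_{[a]}$, indexed before shuffling;
- the columns of $W$ in $\mathcal R\setminus\{j\}$;
- the random seeds of all votes other than $V_j$.

Then $D_{[a]}$ and all other votes are $\mathcal F$-measurable. Let $A'$ be the set of positions occupied by $D_{[a]}$ after shuffling. Independence across records gives
$$E(V_j\mid\mathcal F)=\alpha_\ell\,1(j\in\mathcal R)\sum_{|S|\ge\ell}\widehat h(S)\prod_{i\in S}\zeta_i ,$$
where $\zeta_i=\xi_{ij}$ for $i\in A'$, and $\zeta_i=E(\xi_{ij}\mid W_{i,\mathcal R\setminus\{j\}})$ otherwise.

Given the shuffle, the non-voting records and $\mathcal R$, the $\zeta_i$ are independent and centred. For $i\notin A'$, consider two copies of $W_{ij}$ that are independent given $W_{i,\mathcal R\setminus\{j\}}$. Their correlation is the squared multiple correlation. On $\mathcal G\cap\{j\in\mathcal R\}$, the arcsine formula thus gives $E\zeta_i^2\le(2/\pi)\arcsin\gamma\le\gamma$.

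The shuffle satisfies $\Pr(S'\subseteq A')\le(a/n)^{|S'|}$ for every $S'$. Expanding $\prod_{i\in S}\{\gamma+1(i\in A')\}$ gives $E\gamma^{|S\setminus A'|}\le(\gamma+a/n)^{|S|}$. Since $\sum_S\widehat h(S)^2\le1$,
$$E\{E(V_j\mid\mathcal F)^2\}\le\alpha_\ell^2\bar\rho^{\,\ell}+p^{-3}.$$
A sign with mean $x$ has entropy at least $\log2-x^2$. The chain rule now yields
$$I(D_{[a]};V_{\mathcal T^c}\mid V_{\mathcal T})\le\sum_{j\notin\mathcal T}\{\log2-\mathsf H(V_j\mid D_{[a]},V_{[p]\setminus\{j\}})\}\le p\alpha_\ell^2\bar\rho^{\,\ell}+p^{-2}. \tag{3}$$
If $r=1$ and $a<\ell$, every product above contains a zero factor, and the left side of (3) is zero.

*Step 3: untraceability.* Property 1 applies to both $V$ and $V_{\mathcal T}$. Since $\mathsf H(V_{\mathcal T})\le s$, it gives
$$I(D_{[a]};V_{\mathcal T})\le as/n,\qquad \iota_{m+1}(V_{\mathcal T})\le s/(n-m).$$
If $r=1$ and $\ell\ge m+2$, take $a=m+1$ in Step 2 to obtain $\iota_{m+1}(V)\le s/(n-m)\le\epsilon^2$. In the other cases take $a=2m+1$ to obtain
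$$\iota_{m+1}(V)\le\frac{I(D_{[2m+1]};V)}{m+1}\le\frac{2s}{n}+p^{-2}+\frac{p\alpha_\ell^2\bar\rho^{\,\ell}}{m+1}.$$
The first two terms sum to at most $\epsilon^2/2$. If $\ell\le m+1$, the last term is at most $\epsilon^2/2$ by the choice of $\alpha_\ell$. If $r>1$ and $\ell\ge m+2$, then $\ell>\log p$, and the last term is at most $p^{-2}\le\epsilon^2/2$.

*Step 4: recovery.* Put $g_\ell=10r/(\alpha_\ell\sqrt\kappa)$. This sequence is nonincreasing, and
$$g_\ell^2=\frac{100r^2}{\kappa}+200r^2(1000r)^\ell\,\Gamma\rho^{\ell-1}1(\ell\le m+1)\le C^\ell B_\ell. \tag{4}$$
The first term of (4) is at most $1/8$. Let $\ell_1\le m+2$ be the first index with $g_\ell\le1/2$. Let $\ell_*$ attain $\Theta_1$; we have $\ell_*\le m+2$ because $\ell\kappa^{-1/\ell}$ is increasing. Choose $\ell=\max(\ell_*,\ell_1)\le n'$.

We claim that $\ell g_\ell^{2/\ell}\le C\Theta_1$. If $\ell=\ell_*$, this follows from (4). Otherwise, the second term of (4) exceeds $1/8$ at $\ell_1-1$, and it grows by the factor $1/\bar\rho\ge e$ with each step down. Hence $8g_{\ell_*}^2\ge e^{\ell_1-1-\ell_*}$, and
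$$C\Theta_1\ge\ell_*(8g_{\ell_*}^2)^{1/\ell_*}\ge\ell_1-1\ge\ell_1/2\ge\tfrac12\ell_1g_{\ell_1}^{2/\ell_1}.$$

Take $h$ from Lemma 1 with $g=g_\ell$. The claim and the signal assumption make the lemma applicable at each active $b_j$. As $\mathcal R$ is independent of the voting records,
$$|EV_j|\ge\alpha_\ell g_\ell/(2r)=5\kappa^{-1/2}\qquad(j\in\mathcal T).$$
Inactive votes have mean zero. By Hoeffding's inequality, all $p$ averages lie within $2\kappa^{-1/2}$ of their means with probability at least $1-2/p$. ∎

### D. What an untraceable upload reveals at each degree

Fix a 1-Lipschitz function $\phi$ with mean zero under $N(0,1)$. Gaussian concentration gives $Ee^{t\phi}\le e^{t^2/2}$ for all $t$. Any variable $U$ with this property satisfies $EU^2\le1$ and $Ee^{U^2/4}\le\sqrt2$.

In this section the data follow the law $P_0$ with $\mu=0$ and $\Sigma=I_p$. Write $\phi_{\cdot j}=(\phi(W_{ij}))_{i\le n}$, and for an upload $Z$ define
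$$w_\ell=\frac1p\sum_{j=1}^p\binom n\ell^{-1}E\big[E\{e_\ell(\phi_{\cdot j})\mid Z\}^2\big].$$
Jensen's inequality gives $w_\ell\le1$.

**Proposition 1.** *Under Conditions 1 and 2, every $(m,\epsilon)$-untraceable upload satisfies*
$$w_\ell\le C^\ell e^{-L}\Big(\frac1\rho+\frac L\ell\Big)^{\ell-1},\qquad1\le\ell\le m+1 .$$

This is a relative of the level-$k$ inequalities (O'Donnell, 2014, Chapter 9). Its hypothesis concerns only subsets of $m+1$ records, so the information that $Z$ carries about the full sample may be infinite. We need two lemmas.

**Lemma 2.** *Let $1\le\ell\le a\le n$ and $x\in\mathbb R^n$. Put $Q=(a/\ell)(n^{-1}\sum_ix_i)^2+n^{-1}\sum_ix_i^2$. Then*
$$\operatorname{avg}_{|A|=a}\binom a\ell^{-1}e_\ell(x_A)^2\le(e^3Q)^\ell .$$

*Proof.* Assume $Q>0$ and set $t^2=\ell/(aQ)$. By Parseval's identity, $t^{2\ell}e_\ell(x_A)^2$ is at most the mean of $\prod_{i\in A}|1+\zeta x_i|^2$ over the complex circle $|\zeta|=t$. For each such $\zeta$, Maclaurin's inequality gives
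$$\operatorname{avg}_A\prod_{i\in A}|1+\zeta x_i|^2\le\Big(\frac1n\sum_i|1+\zeta x_i|^2\Big)^a\le\exp\Big(\frac{2at}{n}\Big|\sum_ix_i\Big|+\frac{at^2}n\sum_ix_i^2\Big)\le e^{3\ell}.$$
Now use $\binom a\ell\ge(a/\ell)^\ell$. ∎

The second lemma is a weighted Pinsker inequality in the spirit of Bolley and Villani (2005). Let $G$ be the standard Gaussian measure on $\mathbb R^a$, and for $\ell\le a$ let
$$\psi(x)=\binom a\ell^{-1/2}e_\ell(\phi(x_1),\dots,\phi(x_a)).$$

**Lemma 3.** *We have $E_G\psi^4\le C^\ell$. Every probability measure $\nu\ll G$ with $E_\nu\psi^2<\infty$ satisfies*
$$(E_\nu\psi)^2\le C^\ell\,\mathrm{KL}(\nu\|G)\,\{1+(E_\nu\psi^2)^{1-1/\ell}\}.$$

*Proof.* Lemma 2 with $n=a$ gives $|\psi|^{2/\ell}\le e^3Q$, where
$$Q=\frac{\{\sum_i\phi(x_i)\}^2}{a\ell}+\frac{\sum_i\phi(x_i)^2}{a}.$$
The sub-Gaussian bounds above, together with the Cauchy–Schwarz and Jensen inequalities, give $E_Ge^{\ell Q/8}\le2^{1/4}2^{\ell/4}$. As $Q\le16e^{Q/16}$, the fourth moment bound follows.

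Let $f=d\nu/dG$. For all $f\ge0$,
$$\frac{(f-1)^2\log(e+f)}{1+f}\le C(f\log f-f+1),$$
because the ratio of the two sides is continuous and has finite limits at $0$, $1$ and $\infty$. Since $E_G\psi=0$, the Cauchy–Schwarz inequality gives
$$(E_\nu\psi)^2\le C\,\mathrm{KL}(\nu\|G)\,E_G\frac{\psi^2(1+f)}{\log(e+f)} .$$
Where $\log(e+f)\ge Q/16$, the last integrand is at most $16e^3|\psi|^{2-2/\ell}(1+f)$. Elsewhere it is at most $(e^3Q)^\ell e^{Q/16}\le(16e^3)^\ell e^{\ell Q/8}$. Integrate, using Jensen's inequality and $E_G\psi^2\le1$. ∎

*Proof of Proposition 1.* Put $a=m+1$ and $\eta=a\epsilon^2/p=\rho e^{-L}$. For $|A|=a$, the chain rule gives $I(D_A;Z)\le a\epsilon^2$. The columns are independent under $P_0$, so $\sum_jI(W_{A,j};Z)\le a\epsilon^2$. Let $d_j(Z)$ be the average over $A$ of the divergence from $G$ of the law of $W_{A,j}$ given $Z$. Then
$$p^{-1}\sum_jE\,d_j(Z)\le\eta. \tag{5}$$

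Fix $j$, and let $\Psi=\operatorname{avg}_A\psi(W_{A,j})$ and $U=\operatorname{avg}_A\psi(W_{A,j})^2$. Counting subsets gives
$$\binom n\ell^{-1/2}e_\ell(\phi_{\cdot j})=\Big\{\binom n\ell\Big/\binom a\ell\Big\}^{1/2}\Psi,\qquad\binom n\ell\Big/\binom a\ell\le(e/\rho)^\ell. \tag{6}$$

Let $\mathcal E$ be the event that
$$\Big\{\sum_i\phi(W_{ij})\Big\}^2\le4n\log(1/\eta)\quad\text{and}\quad\sum_i\phi(W_{ij})^2\le8n .$$
Chernoff bounds give $\Pr(\mathcal E^c)\le2\eta^2+e^{-n}\le3\eta^2$, because $\eta\ge p^{-2}$. Since $\rho\log(1/\eta)\le\rho L+1$, Lemma 2 shows that on $\mathcal E$,
$$U\le u:=\{12e^3(1+\rho L/\ell)\}^\ell .$$
Moreover $EU^2\le E_G\psi^4\le C^\ell$, so $E(U1_{\mathcal E^c})\le C^\ell\eta$.

If $E(U\mid Z)>2u$, then
$$E(\Psi\mid Z)^2\le E(U\mid Z)\le2E(U1_{\mathcal E^c}\mid Z).$$
Otherwise, apply Lemma 3 to the law of each $W_{A,j}$ given $Z$. Averaging over $A$ with the Cauchy–Schwarz and Jensen inequalities gives
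$$E(\Psi\mid Z)^2\le C^\ell d_j(Z)\{1+(2u)^{1-1/\ell}\}.$$
Add the two bounds, take expectations and average over $j$. By (5) and (6),
$$w_\ell\le C^\ell\rho^{-\ell}\eta\,(1+\rho L/\ell)^{\ell-1},$$
which is the assertion. ∎

### E. Proof of Theorem 3

The classes are nested, so we may take $n\omega^2=c\Theta$. Let $P_j$ have $\Sigma=I_p$ and a single nonzero mean $\mu_j=\omega$.

*Step 1: truncating the likelihood ratio.* Let $P_j'$ agree with $P_0$, except that the $j$th coordinate of $W$ has density $f(x)=e^{\min(\omega x,1)}/M$ relative to $N(0,1)$. The normalizer satisfies $1/2\le M\le e^{\omega^2/2}$. Hence $f=1+6\omega\phi$ for a centred 1-Lipschitz $\phi$.

For $x\le1/\omega$, the function $f$ dominates the density of $N(\omega,1)$ relative to $N(0,1)$. The total variation distance between $P_j$ and $P_j'$ is thus at most
$$\Pr\{N(\omega,1)>1/\omega\}\le e^{1-1/(2\omega^2)}.$$
By (1) and the conditions, $Kn\omega^2\le K\Gamma\le p$ and $\omega^2\le c/\log p$. The distance between the laws of all $Kn$ records is therefore at most $p\,\omega^{-2}e^{1-1/(2\omega^2)}$, which is below $1/10$ for small $c$.

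*Step 2: one client.* Under $P_j'$, the likelihood ratio of an upload $Z$ relative to $P_0$ is
$$1+\sum_{\ell=1}^n(6\omega)^\ell E\{e_\ell(\phi_{\cdot j})\mid Z\},$$
where the conditional expectation is taken under $P_0$. Let $\chi_j^2$ be the corresponding chi-squared divergence. The Cauchy–Schwarz inequality with weights $2^{-\ell}$ gives
$$\frac1p\sum_j\chi_j^2\le\sum_{\ell=1}^n(72\omega^2)^\ell\binom n\ell w_\ell\le\sum_{\ell=1}^n(72ec)^\ell\Big(\frac\Theta\ell\Big)^\ell w_\ell. \tag{7}$$
We show that $(\Theta/\ell)^\ell w_\ell\le C^\ell/\kappa$ for every $\ell$. By definition, $(\Theta/\ell)^\ell\le B_\ell$.

- If $\ell>m+1$, then $B_\ell w_\ell\le1/\kappa$.
- If $\rho L\le\ell\le m+1$, then Proposition 1 and $w_\ell\le1$ give
$$B_\ell w_\ell\le\kappa^{-1}+\Gamma\rho^{\ell-1}C^\ell e^{-L}(2/\rho)^{\ell-1}\le C^\ell/\kappa .$$
- If $\ell\le m+1$ and $\ell<\rho L$, then $w_\ell\le C^\ell e^{-L}(L/\ell)^{\ell-1}$. Put $x=\log(1+\sqrt{\Gamma L})$, so that $(x/\ell)^\ell\le x^\ell/\ell!\le\sqrt{\Gamma L}$. Since $\Theta\le x^2/L$,
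$$(\Theta/\ell)^\ell w_\ell\le C^\ell e^{-L}(x/\ell)^{2\ell}\,\ell/L\le C^\ell\ell\,\Gamma e^{-L}\le C^\ell/\kappa .$$

For small $c$, the right side of (7) is therefore at most $1/(4\kappa)$.

*Step 3: all clients.* Draw $J$ uniformly from $[p]$, and draw the data from $P_J'$. The uploads are independent given $J$ and the public seed. Since $\mathrm{KL}\le\chi^2$, their mutual information with $J$ is at most $K/(4\kappa)=(\log p)/4$. Fano's inequality bounds the probability of identifying $J$ by $1/4+\log2/\log p\le2/5$. Step 1 raises this bound to at most $1/2$ under $P_J$. ∎

### F. Proofs of Theorem 4 and Corollary 1

*Theorem 4.* The lower bound is Theorem 3. For the upper bound, (1) allows us to take $\omega^2=C\Theta/n\le1$. If $\bar\rho\le e^{-3}$, use the better of Theorems 1 and 2.

Otherwise $\rho\ge c$ and $m+1\ge L$, and it suffices to show $\Theta_2\le C\Theta_1$. For $\ell\le m+1$ we have $B_\ell\ge\Gamma\rho^\ell$. For $\ell>m+1$ we have $B_\ell=\Gamma e^{-L}\ge\Gamma e^{-\ell}$. Hence
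$$\Theta_1\ge c\min_\ell\ell\,\Gamma^{1/\ell}\ge c\log(1+\Gamma).$$
If $\Gamma\le1$, then $\Theta_2\le\Gamma\le2\log(1+\Gamma)$. If $1<\Gamma\le e^L$, then $\log(1+\sqrt{\Gamma L})\le\sqrt L+\frac12\log\Gamma$, so $\Theta_2\le2+\frac12\log\Gamma\le C\log(1+\Gamma)$. ∎

*Corollary 1.* When $p\ge(Kn)^2$, we have $\Gamma\ge\sqrt p$ and $L\asymp\log p$. Thus $\Theta_2\asymp\log p$.

Part (i) follows from the inequality $\Theta_2\le C\Theta_1$ just proved.

In part (ii), $B_\ell\ge1$ for all $\ell\le m+1$. The minimum of $\ell B_\ell^{1/\ell}$ over larger $\ell$ is $(m+2)\kappa^{-1/(m+2)}$.

In part (iii), $\kappa\asymp1$. Put $x=\log(e/\rho)\in[1,\log p]$. The choice $\ell=1+\lceil L/x\rceil$ gives $B_\ell\le e^\ell$, and the choice $\ell=m+2$ gives $B_\ell\le1$. This proves the upper bound. For the lower bound, orders $\ell>m+1$ contribute at least $c(m+1)$. For $\ell\le m+1$,
$$\ell B_\ell^{1/\ell}\ge c\,\ell\max(1,e^{L/\ell-x})\ge cL/(2x),$$
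as one sees by treating $\ell\ge L/(2x)$ and $\ell<L/(2x)$ separately. ∎
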